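\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,float,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Parameter-Free Zeroth-Order Optimization with Learned Ellipsoids: Near-Optimal Rates in the Noise at the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parameter-Free ZO Method with Learned Ellipsoids}
\institute{}
\maketitle

\begin{abstract}
Two-point zeroth-order methods minimize a nonsmooth stochastic convex objective from function values alone. When a solution lies in a known $r$-dimensional subspace, the best general bound is of order $rL^2D_X^2/\varepsilon^2$ queries. The recent bound for POEM-ES has the larger factor $r^2\kappa+d^*$ in place of $r$.

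This paper presents PF-LES, a parameter-free method that learns its sampling ellipsoid while it runs. With no assumption beyond those of POEM-ES, it finds an $\varepsilon$-suboptimal point with high probability after
\[
\tO\left(\min\left\{\frac{rL^2D_X^2}{\varepsilon^2},\ \frac{r\sigma_\star^2D_X^2}{\varepsilon^2}+\frac{r^2LD_X}{\varepsilon}\right\}\right)
\]
queries. Here $\sigma_\star\le L$ measures the subgradient noise at the optimum only. At high accuracy the Lipschitz constant therefore multiplies $1/\varepsilon$ rather than $1/\varepsilon^2$, although neither smoothness nor growth is assumed.

We also prove a lower bound that matches the whole expression up to logarithmic factors. In particular, the factor $r^2$ is necessary, already for hinge losses on separable data.
\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{x\in X} f(x)\triangleq\E_{\xi}[F(x;\xi)],
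\end{equation}
in which $X\subset\R^d$ is convex and compact with diameter $D_X$, and each component $F(\cdot;\xi)$ is convex and $L$-Lipschitz. Gradients are unavailable. An oracle call draws a fresh $\xi$ and evaluates $F(\cdot;\xi)$ at two chosen points.

Random finite differences for this problem were analyzed by Nesterov and Spokoiny~\cite{ns}. Duchi et al.~\cite{duchi} and Shamir~\cite{shamir} brought the number of calls down to $\mathcal O(dL^2D_X^2/\varepsilon^2)$. The POEM method of Ren and Luo~\cite{poem} reaches this order, up to logarithms, without tuning. Dorn et al.~\cite{dorn} recently combined adaptivity with acceleration. Their query bound has the same form, with $L^2$ replaced by a bound on the second moment of the gradients over the whole domain.

Sholokhov and Rogozin~\cite{es} assume that a matrix $\hat\Sigma$ of rank $r$ is given whose range contains the relevant directions. Their method, POEM-ES, samples from the fixed ellipsoid defined by $\hat\Sigma$. Their main theorem bounds its error after $T$ calls by
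\begin{equation}\label{eq:source}
\tO\bigl((r\sqrt\kappa+\sqrt{d^*})\,LD_X/\sqrt T\bigr),
\end{equation}
where $\kappa$ is the condition number of $\hat\Sigma$ on its range and $d^*=\tr\hat\Sigma/\lambda_{\max}(\hat\Sigma)$. Running POEM in orthonormal coordinates of that range already gives $\tO(LD_X\sqrt{r/T})$, so this smaller bound is the one to beat. The lower bound of~\cite{duchi} leaves room to do so, because its instances have noise of order $L$ even at the solution.

Rates governed by the loss or the noise at the solution are familiar for smooth problems~\cite{sst}, including zeroth-order ones~\cite{lg}. Without smoothness, fast rates are available from gradients under a Bernstein condition~\cite{metagrad}, and cutting-plane methods benefit when the gradient noise is small at every point~\cite{marsden}. For a deterministic objective, about $r\min\{r,L^2D_X^2/\varepsilon^2\}$ function values are sufficient and necessary~\cite{protasov,zzql}. We know of no earlier two-point guarantee for general nonsmooth components that depends on the noise at the optimum.

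We introduce PF-LES (parameter-free learned ellipsoidal sampling) and prove that, under the assumptions of~\cite{es}, its error is $\tO(D_X\mathcal E_T)$, where
\begin{equation}\label{eq:rate}
\mathcal E_T\triangleq\min\left\{L\sqrt{\frac rT},\ \ \sigma_\star\sqrt{\frac rT}+\frac{Lr^2}{T}\right\}.
\end{equation}
The noise level $\sigma_\star\in[0,L]$ is defined for every instance and is not given to the algorithm. It vanishes when the components share a minimizer, and the error then decays like $1/T$. We also show that no algorithm can improve on $D_X\mathcal E_T$ by more than a constant factor. Table~\ref{tab} summarizes the comparison.

Several ingredients come from earlier work. Updating a Gaussian search distribution with gradient and Hessian estimates, and analyzing it through a Mahalanobis distance and a log-determinant, is the approach of Lattimore and Gy\"orgy~\cite{lat} to one-point convex bandits; see also~\cite{fokkema,bjlr}. Rank-one covariance updates are used in CMA-ES~\cite{hansen}. Splitting a component into a linear term at the optimum and a nonnegative remainder is the idea behind the analysis of empirical risk minimization by Carmon, Livni and Yehudayoff~\cite{cly}. We remove tuning by grid search and validation, following~\cite{ak,lawrence}, and bound the grid by comparison with the initial point, as in~\cite{zhao}. Hidden matrices and subspaces appear in the bandit lower bounds of~\cite{rh,bos}. Our contributions are the two-point analysis in which the optimization error controls the variance of both updates, and a leave-one-out information bound showing that the resulting factor $r^2$ is necessary.

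Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} describes the method. Sections~\ref{sec:theory} and~\ref{sec:lower} give the upper and lower bounds. The longer proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Two-point calls needed for accuracy $\varepsilon$, up to constants and logarithms. The methods of~\cite{shamir,poem} are run inside the given $r$-dimensional subspace.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\hline
Algorithm & Parameter-free & Sampling & Calls\\
\hline\hline
Shamir~\cite{shamir} & No & sphere & $rL^2D_X^2/\varepsilon^2$\\
POEM~\cite{poem} & Yes & sphere & $rL^2D_X^2/\varepsilon^2$\\
POEM-ES~\cite{es} & Yes & fixed ellipsoid & $(r^2\kappa+d^*)L^2D_X^2/\varepsilon^2$\\
\textbf{PF-LES} & Yes & learned ellipsoid & $\min\bigl\{\frac{rL^2D_X^2}{\varepsilon^2},\frac{r\sigma_\star^2D_X^2}{\varepsilon^2}+\frac{r^2LD_X}{\varepsilon}\bigr\}$\\
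\hline
Theorem~\ref{thm:lower} & -- & any & lower bound of the same order\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_X$ for Euclidean projection, and $\gap(x)=f(x)-\min_Xf$. The letters $c,C$ denote positive absolute constants that may change from line to line. The user supplies a budget $T$, a confidence level $\delta\in(0,1/2]$ and, as in~\cite{poem,es}, a length $r_\epsilon\in(0,D_X]$. In our bounds, $\tO$ hides a fixed polynomial in $\log(rTD_X/(r_\epsilon\delta))$.

\subsection{Problem Setting and Assumptions}

\begin{description}
\item[A1 (Domain).] $X$ is convex and compact, and $x_0\in X$ is given.
\item[A2 (Components).] Almost surely, $F(\cdot;\xi)$ is convex and $L$-Lipschitz on $\R^d$, with $L>0$. Each $F(x;\xi)$ is integrable.
\item[A3 (Oracle).] A call at $x,x'\in\R^d$ returns $F(x;\xi)$ and $F(x';\xi)$ for one fresh independent $\xi$.
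\item[A4 (Subspace).] A subspace $\mathcal S$ of dimension $r\ge1$ is given such that $x_0+\mathcal S$ contains a solution $x_\star$ of~\eqref{eq:problem}.
\end{description}

These conditions follow from Assumptions 1--4 of~\cite{es} with $\mathcal S=\operatorname{range}\hat\Sigma$. Condition A4 always holds for $\mathcal S=\R^d$. From now on we identify $x_0+\mathcal S$ isometrically with $\R^r$, place $x_0$ at the origin, and write $X$ for the slice $X\cap(x_0+\mathcal S)$. Its diameter is at most $D_X$. Under Assumption 4 of~\cite{es}, projecting a point of $x_0+\mathcal S$ onto the slice is the same as projecting it onto the original domain.

\begin{definition}[Noise at the Optimum]
A \emph{tilt} is a random vector $s(\xi)\in\R^r$ with $\E s=0$ and $\|s\|\le2L$ such that, almost surely,
\begin{equation}\label{eq:tilt}
B(x;\xi)\triangleq F(x;\xi)-F(x_\star;\xi)-\ip{s(\xi)}{x-x_\star}\ge0\qquad\text{for all }x\in X.
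\end{equation}
We denote by $\sigma_\star$ any number in $[0,L]$ such that some tilt satisfies $\E\|s\|^2\le\sigma_\star^2$.
\end{definition}

\begin{lemma}[Existence of a Tilt]\label{lem:tilt}
Every instance has a tilt with $\E\|s\|^2\le L^2$.
\end{lemma}

\begin{proof}
By optimality, some $\bar q\in\partial f(x_\star)$ satisfies $\ip{\bar q}{x-x_\star}\ge0$ on $X$. Every subgradient of an expectation of finite convex functions is the mean of a measurable selection of their subgradients~\cite{bertsekas}. Thus $\bar q=\E q(\xi)$ with $q(\xi)\in\partial F(x_\star;\xi)$. Since $\|q(\xi)\|\le L$, the vector $s=q(\xi)-\bar q$ has all the required properties. \qed
\end{proof}

So $\sigma_\star^2$ can be taken to be the variance of a stochastic subgradient at $x_\star$. For the hinge loss, one can take $\sigma_\star^2$ to be $L^2$ times the probability that an example has margin at most one at $x_\star$. If $x_\star$ minimizes almost every component over $X$, then $s=0$ is a tilt and $\sigma_\star=0$.

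\subsection{Gaussian Smoothing}

Let $w\sim\mathcal N(0,I_r)$. We use the following standard facts~\cite{blm}. A $b$-Lipschitz function $h$ of a standard Gaussian vector has variance at most $b^2$ and satisfies $\PP(|h-\E h|>t)\le2e^{-t^2/(2b^2)}$. Also $\E e^{\|w\|^2/(4r)}\le\sqrt2$, so $\PP(\|w\|^2>rt^2)\le\sqrt2e^{-t^2/4}$.

\begin{lemma}[Gaussian Moments]\label{lem:stein}
If $\psi:\R^r\to\R$ is convex and Lipschitz, then
\[
\E[\psi(w)w]=\E\nabla\psi(w),\qquad \E[\psi(w)(ww^\top-I)]=\E[\nabla\psi(w)w^\top]\succeq0.
\]
\end{lemma}

\begin{proof}
Both identities are Gaussian integration by parts. The matrix is the Hessian at $0$ of the convex function $b\mapsto\E\psi(b+w)$. \qed
\end{proof}

\section{PF-LES: Parameter-Free Optimization with Learned Ellipsoidal Sampling}\label{sec:alg}

Fix a sufficiently large absolute constant $C_0$ and set
\begin{equation}\label{eq:const}
\lambda=C_0\sqrt{\log(T/\delta)},\qquad m=r\lambda^3,\qquad\alpha=2m\lambda.
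\end{equation}
The inner routine, Algorithm~\ref{alg:les}, acts on a rescaled objective $\Phi(z;\xi)$. It draws two independent points from $\mathcal N(z_t,\Sigma_t)$ and compares them. If the first is worse, the center moves away from it and the ellipsoid contracts along its direction. If the first is better, the opposite happens.

\begin{algorithm}[H]
\caption{LES$(\Phi,\eta,n)$, for $0<\eta\le1/(r\lambda^{11})$}\label{alg:les}
\begin{algorithmic}[1]
\State $z_1=0$, \ $\Sigma_1=I_r$
\For{$t=1,\dots,n$}
\State Draw independent $w_t,w_t'\sim\mathcal N(0,I_r)$; set $u_t=\Sigma_t^{1/2}w_t$, $u_t'=\Sigma_t^{1/2}w_t'$
\State $Y_t=\Phi(z_t+u_t;\xi_t)-\Phi(z_t+u_t';\xi_t)$ \Comment{one oracle call}
\State $y_t=\eta Y_t\,\one\{|Y_t|\le3\lambda,\ \|w_t\|^2\le r\lambda^2\}$, \ \ $\gamma_t=y_t/(1+y_t\|w_t\|^2)$
\State $z_{t+1}=z_t-\alpha\gamma_tu_t$, \ \ $\Sigma_{t+1}=\Sigma_t-\gamma_tu_tu_t^\top$
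\EndFor
\State \Return $\bar z=\frac1n\sum_{t=1}^nz_t$
\end{algorithmic}
\end{algorithm}

For every $\Phi$, the truncation in line 5 gives
\begin{equation}\label{eq:small}
|y_t|\le\frac3{r\lambda^{10}},\qquad|y_t|\,\|w_t\|^2\le\frac3{\lambda^8}.
\end{equation}
Hence $\Sigma_t$ stays positive definite, and the Sherman--Morrison formula yields
\begin{equation}\label{eq:sm}
\Sigma_{t+1}=\Sigma_t^{1/2}(I+y_tw_tw_t^\top)^{-1}\Sigma_t^{1/2}.
\end{equation}

Given a guess $R$ of the distance to the solution and a guess $M$ of the Lipschitz constant, we apply LES to
\begin{equation}\label{eq:Phi}
\Phi_{R,M}(z;\xi)=\frac{F(\mu z;\xi)+M\dist(\mu z,X)}{2M\mu},\qquad\mu=\frac Rm.
\end{equation}
Algorithm~\ref{alg:pf} builds a grid of guesses and selects among the results. It is given none of $L$, $\sigma_\star$ and $D_X$.

\begin{algorithm}[H]
\caption{PF-LES}\label{alg:pf}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0=0$, $\mathcal S$, $r_\epsilon$, $T$, $\delta$
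\State Starting from $\bar D=r_\epsilon$, double $\bar D$ until $\|\Pi_X(\pm\bar De_i)\|\le\bar D/(2\sqrt r)$ for both signs and all $i\le r$
\State $K=\lceil\log_2(8T\bar D/r_\epsilon)\rceil$; if $T<3rK^6$, \Return $x_0$
\State Draw $\lfloor T/3\rfloor$ independent copies of $Z=|F(u;\xi)-F(0;\xi)|/r_\epsilon$, with $u$ uniform on $\{\pm r_\epsilon/\sqrt r\}^r$. Let $\hat L$ be the largest; if $\hat L=0$, \Return $x_0$
\State $\mathcal C=\{x_0\}$, \ $n=\lfloor T/(3K^3)\rfloor$, \ $n'=\lfloor T/(3K^6)\rfloor$
\For{$i,j,k\in\{0,\dots,K-1\}$}
\State $R=2^ir_\epsilon$, \ $M=2^j\hat L$, \ $\eta=2^{-k}/(r\lambda^{11})$
\State Add $\Pi_X\bigl(\frac Rm\,\mathrm{LES}(\Phi_{R,M},\eta,n)\bigr)$ to $\mathcal C$
\EndFor
\State For each unordered pair $x,x'\in\mathcal C$, let $\hat d(x,x')=-\hat d(x',x)$ be the average of $F(x;\xi)-F(x';\xi)$ over $n'$ fresh calls; set $\hat d(x,x)=0$
\State \Return $\hat x\in\arg\min_{x\in\mathcal C}\max_{x'\in\mathcal C}\hat d(x,x')$
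\end{algorithmic}
\end{algorithm}

There are $K^3$ runs and at most $K^6$ pairs, so at most $T$ calls are made.

\section{Theoretical Analysis}\label{sec:theory}

We first study one well-tuned run of LES. Lemmas~\ref{lem:var}--\ref{lem:run} assume the following two conditions.
\begin{description}
\item[(N)] $\Phi(\cdot;\xi)$ is convex and $1$-Lipschitz on $\R^r$. There are a point $z_\star$ with $\|z_\star\|\le m$ and a selection $\tilde s(\xi)\in\partial\Phi(z_\star;\xi)$ with $\E\tilde s=0$ and $\E\|\tilde s\|^2\le\varsigma^2$.
\item[(S)] $r\le n\le T$ and $1/\eta\ge\lambda^{11}\Gamma$, where $\Gamma=\min\{\sqrt{rn},\ \varsigma\sqrt{rn}+r^2\}$.
\end{description}
Note that $\Gamma\ge r$ and that $z_\star$ minimizes $\varphi=\E\Phi(\cdot;\xi)$ over $\R^r$. Let $\E_t$ denote expectation given the history before round $t$, and define
\begin{gather*}
a_t=\Sigma_t^{-1/2}(z_\star-z_t),\qquad\psi_t(w)=\varphi(z_t+\Sigma_t^{1/2}w)-\varphi(z_\star),\\
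\Delta_t=\E_t\psi_t(w_t),\qquad v_t=\E_ty_t^2 .
\end{gather*}
Jensen's inequality gives $\Delta_t\ge\varphi(z_t)-\varphi(z_\star)\ge0$. Since $\E_t[Y_t\mid w_t]=\psi_t(w_t)-\Delta_t$, Lemma~\ref{lem:stein} gives
\begin{equation}\label{eq:gH}
\begin{aligned}
g_t&\triangleq\E_t[Y_tw_t]=\E_t\nabla\psi_t(w_t),\\
H_t&\triangleq\E_t[Y_tw_tw_t^\top]=\E_t[\nabla\psi_t(w_t)w_t^\top]\succeq0 .
\end{aligned}
\end{equation}
Call an index $t$ \emph{regular} if
\begin{equation}\label{eq:regular}
\Sigma_t\preceq4I\qquad\text{and}\qquad\|a_t\|^2+\alpha\eta\sum_{j<t}\Delta_j\le4m^2 .
\end{equation}
This is decided before round $t$, and index $1$ is regular. Let $\tau$ be the first irregular index in $\{1,\dots,n\}$, or $n+1$ if there is none.

We write $\negl$ for a quantity of norm at most $C(r\lambda)^Ce^{-\lambda^2/8}$, with $C$ independent of $C_0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:negl}
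\E\|U\|^2\le C(r\lambda)^C\ \text{ and }\ \PP(\mathcal A)\le Ce^{-\lambda^2/4}\quad\Longrightarrow\quad\E[\|U\|\one_{\mathcal A}]=\negl .
\end{equation}
Because $r\le T$, choosing $C_0$ large makes each of the finitely many such bounds below at most $1/(2T)$. It also makes $\lambda$ and $\lambda^2/\log(T/\delta)$ exceed any fixed constant.

\subsection{Variance Control by the Optimization Error}

The next lemma is the source of the improvement. Apart from the noise at the optimum, the variance of a comparison is bounded by the current error.

\begin{lemma}[Self-Bounding Variance]\label{lem:var}
If $t$ is regular, then
\[
\E_tY_t^2\le8\qquad\text{and}\qquad\E_tY_t^2\le16\varsigma^2+24\lambda\Delta_t+\negl .
\]
Moreover, the indicator in $y_t$ vanishes with conditional probability at most $4e^{-\lambda^2/4}$.
\end{lemma}

\begin{proof}
Given $\xi_t$, the variable $Y_t$ is a centered, $2\sqrt2$-Lipschitz function of $(w_t,w_t')$. The Gaussian facts of Section~\ref{sec:pre} give the first bound and the last claim.

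The function $\tilde B(z;\xi)=\Phi(z;\xi)-\Phi(z_\star;\xi)-\ip{\tilde s(\xi)}{z-z_\star}$ is nonnegative and $2$-Lipschitz, and its mean is $\varphi(z)-\varphi(z_\star)$. Write
\[
Y_t=\ip{\tilde s(\xi_t)}{u_t-u_t'}+Y',\qquad Y'=\tilde B(z_t+u_t;\xi_t)-\tilde B(z_t+u_t';\xi_t).
\]
The first term has second moment at most $8\varsigma^2$. Nonnegativity gives $\E_t|Y'|\le2\Delta_t$. Given $\xi_t$, the variable $Y'$ is centered and $4\sqrt2$-Lipschitz, so $|Y'|>6\lambda$ has probability at most $2e^{-\lambda^2/2}$. By~\eqref{eq:negl}, $\E_t(Y')^2\le12\lambda\Delta_t+\negl$. Now use $(a+b)^2\le2a^2+2b^2$. \qed
\end{proof}

\subsection{Key Lemmas}

The error $\Delta_t$ in Lemma~\ref{lem:var} is that of the whole sampling distribution, so it includes the smoothing bias. To make it small, the ellipsoid must contract where the objective is curved, and it must do so without losing $z_\star$. The following inequality balances these two requirements.

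\begin{lemma}[One-Step Drift]\label{lem:drift}
If $t$ is regular, then
\[
a_t^\top H_ta_t+2\alpha\ip{g_t}{a_t}-3\alpha\tr H_t\le-\alpha\Delta_t+\negl .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:drift}. \end{proof}

Regularity bounds the accumulated error. Through Lemma~\ref{lem:var}, it therefore bounds the accumulated variance.

\begin{lemma}[Total Variance]\label{lem:budget}
Almost surely, $\sum_{t<\tau}v_t\le1/(r\lambda^7)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:budget}. \end{proof}

This is small enough to keep the random updates from inflating the ellipsoid. We also need a bound on how far it can shrink.

\begin{lemma}[Stability of the Ellipsoid]\label{lem:stable}
With probability at least $1-2e^{-\lambda^2/12}$,
\[
\Sigma_\tau\preceq4I\qquad\text{and}\qquad\log\det\Sigma_\tau^{-1}\le r\lambda^2/6 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:stable}. \end{proof}

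Together these estimates show that, with high probability, every index is regular.

\begin{lemma}[A Well-Tuned Run]\label{lem:run}
With probability at least $1-\delta/3$, the output of LES satisfies $\varphi(\bar z)-\varphi(z_\star)\le m/(\eta n)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:run}. \end{proof}

Two facts about the outer algorithm remain. The first ensures that the grid is wide enough unless $x_0$ is already a good answer.

\begin{lemma}[Range of the Grid]\label{lem:range}
Assume A1--A4. Then $\|x_\star\|\le\bar D\le4\sqrt rD_X$. If $T\ge3rK^6$, every instance has at least one of the following properties:
\begin{enumerate}
\item[(i)] $L/T\le\hat L\le L$ with probability at least $1-\delta/3$;
\item[(ii)] $\gap(x_0)\le CLD_X\sqrt r\log(3/\delta)/T$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:range}. \end{proof}

The second shows that the final selection does not bring back a term of order $L/\sqrt T$.

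\begin{lemma}[Selection]\label{lem:select}
Assume A1--A4. Apply the last two lines of Algorithm~\ref{alg:pf} to a fixed finite set $\mathcal C\subset X$, and let $\ell=\log(3|\mathcal C|^2/\delta)$. With probability at least $1-\delta/3$,
\[
\gap(\hat x)\le6\min_{x\in\mathcal C}\gap(x)+8\sigma_\star D_X\sqrt{\frac\ell{n'}}+\frac{32LD_X\ell}{n'} .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:select}. \end{proof}

We can now state the main result.

\begin{theorem}[Convergence of PF-LES]\label{thm:upper}
Under A1--A4, for every $T\ge1$ and $\delta\in(0,1/2]$, Algorithm~\ref{alg:pf} makes at most $T$ calls and returns $\hat x\in X$ such that, with probability at least $1-\delta$,
\[
\boxed{\,f(\hat x)-f(x_\star)\le\tO\left(D_X\min\left\{L\sqrt{\frac rT},\ \ \sigma_\star\sqrt{\frac rT}+\frac{Lr^2}T\right\}\right).\,}
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

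\begin{remark}
Solving for $T$ gives the complexity in Table~\ref{tab}. Up to logarithms, the error bound is smaller than~\eqref{eq:source} by a factor of at least $\sqrt{r\kappa}$ on every instance. For $T\ge r^3$ it is smaller than the bound of POEM in the subspace by a factor of order $\min\{L/\sigma_\star,\sqrt{T/r^3}\}$.
\end{remark}

\begin{remark}
Our logarithmic factors are larger than those of~\cite{poem,es}, and our method takes $\delta$ as an input. The earlier logarithmic factors can be kept as a fallback. Spend one third of the budget on PF-LES, one third on the earlier method, and one third on comparing the two outputs. By Lemma~\ref{lem:select}, the error is then at most six times the smaller of the two errors, plus $\mathcal O(\sigma_\star D_X\sqrt{\log(1/\delta)/T}+LD_X\log(1/\delta)/T)$.
\end{remark}

\section{Optimality of the Rate}\label{sec:lower}

\subsection{A Signal Hidden by Low-Rank Noise}

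Our hard instance with $\sigma_\star=0$ is a separable classification problem. Its feature noise fills an unknown subspace of dimension about $r/2$, and the separating direction is orthogonal to that subspace. The next lemma says that an algorithm needs about $r^3$ samples before it can exploit the noiseless directions.

\begin{lemma}[Information Bound]\label{lem:info}
Let $r\ge24$, $k=\lfloor r/2\rfloor$ and $\beta>0$. Let $\theta\in\R^r$ and $G\in\R^{r\times k}$ have independent standard Gaussian entries. In rounds $t=1,\dots,N$, a learner adaptively chooses $V_t\in\R^{r\times2}$ with orthonormal columns and observes
\[
V_t^\top\bigl(\beta\theta+G\zeta_t/\sqrt k\bigr),
\]
where the $\zeta_t\sim\mathcal N(0,I_k)$ are fresh independent vectors. Any output $\hat x$ with $\|\hat x\|\le1$ satisfies
\[
\E\ip\theta{\hat x}^2\le1+3N\beta^2+108N/r^2 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:info}. \end{proof}

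\subsection{The Matching Lower Bound}

Making informative samples rare turns the threshold $r^3$ into the term $Lr^2/T$. For the term $\sigma_\star\sqrt{r/T}$ we use the linear construction of Duchi et al.~\cite{duchi}, with bounded noise so that A2 holds.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le r\le d$, $T\ge r$, $L>0$ and $0\le\sigma_\star\le L$, and let the domain be a Euclidean ball of diameter $D_X$ centered at $x_0$. Consider any randomized algorithm that knows these parameters and $\mathcal S$, makes $T$ calls, and returns a feasible $\hat x$. There is an instance satisfying A1--A4, with a tilt of second moment at most $\sigma_\star^2$, on which
\[
\PP\bigl(\gap(\hat x)\ge cD_X\mathcal E_T\bigr)\ge1/4 .
\]
The instance also satisfies Assumptions 1--4 of~\cite{es} for every $\hat\Sigma$ with range $\mathcal S$.
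\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\section{Conclusion}

Learning the sampling ellipsoid replaces the Lipschitz constant by the noise at the optimum in the leading term of the two-point convergence rate, and it requires no knowledge of either quantity. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax error as a function of $r$, $T$, $L$, $\sigma_\star$ and $D_X$, up to logarithmic factors. The gain over the classical rate begins at $T\approx r^3$, and no method can obtain it earlier on the whole class.

The constants and logarithmic powers have not been optimized, and we make no claim about empirical performance. A single-loop version with the same guarantee would be a useful next step.

\appendix

\section{Proofs of the Key Lemmas}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

We drop the index $t$. The function $\psi$ is convex, nonnegative and $2$-Lipschitz. It satisfies $\psi(a)=0$, and $\|a\|\le2m$. Fix $q\in\partial\psi(0)$ and define, almost everywhere,
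\[
\rho(w)=\ip{\nabla\psi(w)}{w-a},\qquad\omega(w)=\ip{\nabla\psi(w)-q}{w}.
\]
Convexity gives
\[
\rho(w)\ge\psi(w)\ge0,\qquad\omega(w)\ge0,\qquad\ip qa\le\psi(a)-\psi(0)\le0 .
\]
By~\eqref{eq:gH}, $\E\omega=\tr H$ and $\E\rho=\tr H-\ip ga$. Also $\E\rho\ge\Delta$.

Multiply the identity $\ip{\nabla\psi(w)}a=\omega(w)-\rho(w)+\ip qw$ by $\ip wa$ and take expectations:
\[
a^\top Ha=\E[(\omega-\rho)\ip wa]+\ip qa\le\E\bigl[(\omega+\rho)\,|\ip wa|\bigr].
\]
Since $\alpha\ge\lambda\|a\|$, the event $|\ip wa|>\alpha$ has probability at most $2e^{-\lambda^2/2}$. Hence~\eqref{eq:negl} gives
\[
a^\top Ha\le\alpha(\tr H+\E\rho)+\negl .
\]
Adding $2\alpha\ip ga=2\alpha(\tr H-\E\rho)$ yields $a^\top Ha+2\alpha\ip ga\le3\alpha\tr H-\alpha\E\rho+\negl$. The claim follows from $\E\rho\ge\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

We have $v_t\le\eta^2\E_tY_t^2$. If $\Gamma=\sqrt{rn}$, the first bound of Lemma~\ref{lem:var} gives $\sum_{t<\tau}v_t\le8\eta^2n\le8/(r\lambda^{22})$.

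Suppose instead that $\Gamma=\varsigma\sqrt{rn}+r^2$. Index $\tau-1$ is regular, so
\[
\sum_{t<\tau-1}\Delta_t\le\frac{4m^2}{\alpha\eta}=\frac{2r\lambda^2}\eta .
\]
Apply the second bound of Lemma~\ref{lem:var} for $t<\tau-1$ and the first for $t=\tau-1$:
\[
\sum_{t<\tau}v_t\le16\eta^2\varsigma^2n+48\eta r\lambda^3+9\eta^2\le\frac{16}{r\lambda^{22}}+\frac{48}{r\lambda^8}+\frac9{r\lambda^{22}} .
\]
In both cases the sum is at most $1/(r\lambda^7)$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Let $t<\tau$. Since $|Y_t|\le2\|w_t-w_t'\|$, Lemma~\ref{lem:var} and~\eqref{eq:negl} give
\begin{equation}\label{eq:truncH}
\E_t[y_tw_tw_t^\top]=\eta H_t+\negl .
\end{equation}
For a unit vector $e$, splitting on $|\ip{w_t}e|\le\lambda$ gives
\begin{equation}\label{eq:fourth}
\E_t\bigl[y_t^2\|w_t\|^2\ip{w_t}e^2\bigr]\le r\lambda^4v_t+\negl .
\end{equation}

\emph{The ellipsoid does not inflate.} Let $p=\lceil\lambda^2\rceil$. Taylor's theorem gives $(1+x)^{-p}\le1-px+2p^2x^2$ whenever $(p+2)|x|\le1/2$. By~\eqref{eq:small} this applies to $x=y_t\|w_t\|^2$, so
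\[
(I+y_tw_tw_t^\top)^{-p}\preceq I-py_tw_tw_t^\top+2p^2y_t^2\|w_t\|^2w_tw_t^\top .
\]
The Lieb--Thirring inequality~\cite{araki} states that $\tr(A^{1/2}A'A^{1/2})^p\le\tr(A^p(A')^p)$ for $A,A'\succeq0$ and $p\ge1$. Apply it to~\eqref{eq:sm}, and then use \eqref{eq:truncH}, \eqref{eq:fourth} and $H_t\succeq0$:
\[
\E_t\tr\Sigma_{t+1}^p\le\tr\bigl(\Sigma_t^p\,\E_t(I+y_tw_tw_t^\top)^{-p}\bigr)\le\exp\bigl(2p^2r\lambda^4v_t+1/T\bigr)\tr\Sigma_t^p .
\]
Thus $\tr(\Sigma_t^p)\exp\bigl(-\sum_{j<t}(2p^2r\lambda^4v_j+1/T)\bigr)$, stopped at $\tau$, is a nonnegative supermartingale that starts at $r$. By Markov's inequality and Lemma~\ref{lem:budget}, with probability at least $1-e^{-p}$,
\[
\log\tr\Sigma_\tau^p\le\log r+p+2p^2\lambda^{-3}+1\le p\log4 .
\]
This implies $\Sigma_\tau\preceq4I$.

\emph{The ellipsoid does not collapse.} Put $P_t=\Sigma_t^{-1}$. By~\eqref{eq:sm}, $\tr P_{t+1}=\tr P_t+y_tw_t^\top P_tw_t$. The chain rule in~\eqref{eq:gH} gives
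\[
\tr(P_tH_t)=\E_t\ip{\nabla\varphi(z_t+u_t)}{P_t^{1/2}w_t}\le\sqrt{\tr P_t}\le\frac{\tr P_t}{2T}+T .
\]
With~\eqref{eq:truncH} and $\eta\le1$ we obtain
\[
\E_t\tr P_{t+1}+T^2\le(1+1/T)(\tr P_t+T^2).
\]
Therefore $\E\tr P_\tau\le e(r+T^2)\le e^{\lambda^2/12}$. By Markov's inequality, $\tr P_\tau\le e^{\lambda^2/6}$ with probability at least $1-e^{-\lambda^2/12}$. On this event $\log\det P_\tau\le r\log\tr P_\tau\le r\lambda^2/6$. \qed

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}

We have $z_\star-z_{t+1}=\Sigma_t^{1/2}(a_t+\alpha\gamma_tw_t)$ and $(I+y_tw_tw_t^\top)\gamma_tw_t=y_tw_t$. Hence~\eqref{eq:sm} gives
\begin{align*}
\|a_{t+1}\|^2&=(a_t+\alpha\gamma_tw_t)^\top(I+y_tw_tw_t^\top)(a_t+\alpha\gamma_tw_t)\\
&=\|a_t\|^2+y_t\ip{w_t}{a_t}^2+2\alpha y_t\ip{w_t}{a_t}+\alpha^2\gamma_ty_t\|w_t\|^2 .
\end{align*}
By~\eqref{eq:small}, $\gamma_ty_t\le2y_t^2$ and
\[
\log\det\Sigma_{t+1}^{-1}-\log\det\Sigma_t^{-1}=\log(1+y_t\|w_t\|^2)\ge y_t\|w_t\|^2-y_t^2\|w_t\|^4 .
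\]
Define
\[
\Psi_t=\|a_t\|^2-3\alpha\log\det\Sigma_t^{-1},\qquad J_t=\ip{w_t}{a_t}^2+2\alpha\ip{w_t}{a_t}-3\alpha\|w_t\|^2 .
\]
Whenever $y_t\ne0$ we have $\|w_t\|^2\le r\lambda^2\le\alpha$. It follows that
\begin{equation}\label{eq:incr}
\Psi_{t+1}-\Psi_t\le y_tJ_t+5\alpha^2r\lambda^2y_t^2 .
\end{equation}

For $t<\tau$, set
\[
U_t=y_tJ_t\one\{|\ip{w_t}{a_t}|\le\alpha\}+5\alpha^2r\lambda^2y_t^2 .
\]
With probability at least $1-2Te^{-\lambda^2/2}$, all these indicators equal one, and then $\Psi_\tau-\Psi_1\le\sum_{t<\tau}U_t$. When the indicator equals one and $y_t\ne0$, we have $|J_t|\le6\alpha^2$. Together with~\eqref{eq:small}, this shows that $|U_t|\le7\alpha^2|y_t|$ always.

The mean $\E_t[Y_tJ_t]$ is the left-hand side of Lemma~\ref{lem:drift}. Removing the truncations by~\eqref{eq:negl}, we get
\[
\E_tU_t\le-\alpha\eta\Delta_t+5\alpha^2r\lambda^2v_t+1/T .
\]
Let $h=\lambda^2/m^2$. Then $|hU_t|\le28\lambda^4|y_t|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
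\[
\E_te^{hU_t}\le\exp\bigl(h\E_tU_t+784\lambda^8v_t\bigr).
\]
Apply Markov's inequality to the resulting supermartingale, stopped at $\tau$. With probability at least $1-e^{-\lambda^2}$,
\[
\sum_{t<\tau}(U_t+\alpha\eta\Delta_t)\le m^2+1+m^2\bigl(20r\lambda^4+784\lambda^6\bigr)\sum_{t<\tau}v_t\le2m^2,
\]
where the last step uses Lemma~\ref{lem:budget}.

Intersect these two events with the event of Lemma~\ref{lem:stable}. The total failure probability is at most $\delta/3$. On the intersection, $\Sigma_\tau\preceq4I$. Since $\Psi_1=\|z_\star\|^2\le m^2$, we also have
\[
\|a_\tau\|^2+\alpha\eta\sum_{t<\tau}\Delta_t\le m^2+2m^2+3\alpha\cdot\frac{r\lambda^2}6=4m^2 .
\]
So index $\tau$ is regular, which forces $\tau=n+1$. By convexity,
\[
\varphi(\bar z)-\varphi(z_\star)\le\frac1n\sum_{t=1}^n\Delta_t\le\frac{4m^2}{\alpha\eta n}\le\frac m{\eta n}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:range}}\label{app:range}

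All projections have norm at most $D_X$. The doubling therefore stops once $\bar D\ge2\sqrt rD_X$, which gives $\bar D\le4\sqrt rD_X$. Choose a signed coordinate vector $e$ with $\ip e{x_\star}\ge\|x_\star\|/\sqrt r$, and let $b=\Pi_X(\bar De)$. From $\ip{\bar De-b}{x_\star-b}\le0$ we get
\[
\frac{\bar D\|x_\star\|}{\sqrt r}\le\|b\|(\|x_\star\|+\bar D)\le\frac{\bar D}{2\sqrt r}(\|x_\star\|+\bar D).
\]
Thus $\|x_\star\|\le\bar D$.

Always $0\le Z\le L$. Let $\pi=\PP(Z\ge L/T)$ and $n_0=\lfloor T/3\rfloor$. If $\pi\ge\log(3/\delta)/n_0$, then $(1-\pi)^{n_0}\le\delta/3$ and (i) holds.

Otherwise $\E Z\le L/T+L\pi\le CL\log(3/\delta)/T$. For $q\in\partial f(0)$, convexity gives $\max\{\ip qu,0\}\le r_\epsilon\E[Z\mid u]$. By symmetry and Khintchine's inequality, $\E\max\{\ip qu,0\}\ge cr_\epsilon\|q\|/\sqrt r$. Hence $\|q\|\le C\sqrt r\,\E Z$, and (ii) follows from $\gap(x_0)\le\|q\|D_X$. \qed

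\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}

On $X$, the remainder in~\eqref{eq:tilt} satisfies $0\le B(x;\xi)\le3LD_X$ and $\E B(x;\xi)=\gap(x)$. For $x,x'\in X$, the difference
\[
W=F(x;\xi)-F(x';\xi)=\ip{s(\xi)}{x-x'}+B(x;\xi)-B(x';\xi)
\]
therefore satisfies $|W|\le LD_X$ and
\[
\E W^2\le2\sigma_\star^2D_X^2+6LD_X\bigl(\gap(x)+\gap(x')\bigr).
\]
By Bernstein's inequality, an average of $n'$ copies deviates from its mean by more than $\sqrt{2\ell\,\E W^2/n'}+2LD_X\ell/n'$ with probability at most $2e^{-\ell}$. Take a union bound and use $\sqrt{ab}\le(a+b)/2$. With probability at least $1-\delta/3$, all pairs satisfy
\[
\bigl|\hat d(x,x')-\gap(x)+\gap(x')\bigr|\le\tfrac12\bigl(\gap(x)+\gap(x')\bigr)+e_0,
\]
where $e_0=2\sigma_\star D_X\sqrt{\ell/n'}+8LD_X\ell/n'$. Let $x^\circ$ be a best candidate. By the definition of $\hat x$,
\[
\tfrac12\gap(\hat x)-\tfrac32\gap(x^\circ)-e_0\le\hat d(\hat x,x^\circ)\le\max_{x'\in\mathcal C}\hat d(x^\circ,x')\le\tfrac32\gap(x^\circ)+e_0 .
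\]
Hence $\gap(\hat x)\le6\gap(x^\circ)+4e_0$. \qed

\section{Convergence of PF-LES}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

By Lemma~\ref{lem:range}, $K=\mathcal O(\log(2rTD_X/r_\epsilon))$. If $T<3rK^6$, then $\mathcal E_T\ge L\min\{1,r/T\}\ge L/(3K^6)$, and the claim follows from $\gap(x_0)\le LD_X$. Assume from now on that $T\ge3rK^6$. Then $n\ge r$, $n\ge T/(6K^3)$ and $n'\ge T/(6K^6)$.

We first show that, with probability at least $1-2\delta/3$, some candidate has gap $\tO(D_X\mathcal E_T)$. In case (ii) of Lemma~\ref{lem:range}, the point $x_0$ is such a candidate, because $L\sqrt r/T\le\mathcal E_T$. This also covers an early return with $\hat L=0$ in that case.

In case (i), condition on $L/T\le\hat L\le L$. Since $2^{K-1}\ge4T\bar D/r_\epsilon$, the grid contains values with
\[
\|x_\star\|\le R\le2D_X,\qquad3L\le M\le6L .
\]
The function $\Phi_{R,M}$ is convex and $1$-Lipschitz, and $z_\star=x_\star/\mu$ has norm at most $m$. The remainder $B(\cdot;\xi)$ is $3L$-Lipschitz and nonnegative on $X$, so $B(x;\xi)+M\dist(x,X)\ge0$ on all of $\R^r$. Equivalently, $s(\xi)/(2M)\in\partial\Phi_{R,M}(z_\star;\xi)$. Thus (N) holds with $\varsigma=\sigma_\star/(2M)$.

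Because $r\le\Gamma\le T$, the grid also contains a step size with $\lambda^{11}\Gamma\le1/\eta\le2\lambda^{11}\Gamma$. For it, (S) holds. We have $f(\Pi_Xx)\le f(x)+M\dist(x,X)$ for every $x$. Lemma~\ref{lem:run} therefore shows that, with probability at least $1-\delta/3$, this run produces a candidate with gap at most
\[
2M\mu\cdot\frac m{\eta n}=\frac{2MR}{\eta n}\le\frac{4MR\lambda^{11}\Gamma}n\le C\lambda^{11}K^3D_X\mathcal E_T .
\]

Finally, condition on $\mathcal C$ and apply Lemma~\ref{lem:select}. Its additive terms are $\tO(\sigma_\star D_X/\sqrt T+LD_X/T)$, which is $\tO(D_X\mathcal E_T)$ because $\sigma_\star\le L$. The three failure probabilities sum to at most $\delta$. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

By conditioning on its random seed, we may assume that the learner is deterministic. Let $\mathcal T$ be its transcript. Write $G=[\,b\ \ G'\,]$, where $b$ is the first column, and put
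\[
S=GG^\top/k,\qquad S'=G'G'^\top/k .
\]
Given $\theta$, $G$ and the past, observation $t$ has law $\mathcal N(\beta V_t^\top\theta,V_t^\top SV_t)$. Let $\PP$ be the joint law of $(\theta,G,\mathcal T)$. Let $\mathbb Q$ be the law with the same prior and with $S'$ in place of $S$. Under $\mathbb Q$, the column $b$ is independent of $(\theta,G',\mathcal T)$.

Under both laws, $V_t^\top S'V_t$ and $V_t^\top SV_t$ are almost surely invertible. This follows by induction on $t$. If the earlier observations have conditional densities, the posterior of $G$ is absolutely continuous. For fixed $V_t$, the matrix $V_t^\top G'$ has rank two for almost every $G$.

\emph{Step 1: the influence of one column.} Under $\PP$, the transcript depends on $G$ only through $GG^\top$. Hence $(\theta,GO,\mathcal T)$ has the same law as $(\theta,G,\mathcal T)$ for every orthogonal $O\in\R^{k\times k}$. The row space of $V_t^\top G$ is thus a uniformly distributed plane in $\R^k$, whatever the learner does. The squared length of the projection of $e_1$ onto this plane is
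\[
l_t=b^\top V_t(V_t^\top GG^\top V_t)^{-1}V_t^\top b .
\]
By Sherman--Morrison,
\[
q_t\triangleq b^\top V_t(V_t^\top G'G'^\top V_t)^{-1}V_t^\top b=\frac{l_t}{1-l_t}.
\]
So $q_t$ is distributed as a ratio $\chi_2^2/\chi_{k-2}^2$ of independent variables. Since $k\ge12$,
\begin{equation}\label{eq:q}
\E_{\PP}q_t=\frac2{k-4}\le\frac3k,\qquad\E_{\PP}q_t^2=\frac8{(k-4)(k-6)}\le\frac{24}{k^2}.
\end{equation}
The two conditional covariances of observation $t$ differ by a rank-one matrix. The chain rule for relative entropy gives
\begin{equation}\label{eq:KL}
\KL(\PP\|\mathbb Q)=\frac12\sum_{t=1}^N\E_{\PP}\bigl[q_t-\log(1+q_t)\bigr]\le\frac14\sum_{t=1}^N\E_{\PP}q_t^2\le\frac{6N}{k^2}.
\end{equation}

\emph{Step 2: the information matrix.} Define
\[
W=\beta^2\sum_{t=1}^NV_t(V_t^\top SV_t)^{-1}V_t^\top,\qquad W'=\beta^2\sum_{t=1}^NV_t(V_t^\top S'V_t)^{-1}V_t^\top .
\]
Then $W\preceq W'$ and $b^\top W'b=\beta^2k\sum_tq_t$. The matrix $W'$ is a function of $(G',\mathcal T)$. Integrating over $b$ therefore gives $\E_{\mathbb Q}e^{U}=1$ for
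\[
U=\tfrac12\log\det(I+W')-\tfrac12b^\top W'b .
\]
The entropy inequality $\E_{\PP}U\le\KL(\PP\|\mathbb Q)+\log\E_{\mathbb Q}e^U$, together with \eqref{eq:q} and~\eqref{eq:KL}, yields
\begin{equation}\label{eq:logdet}
\E_{\PP}\log\det(I+W)\le\E_{\PP}\log\det(I+W')\le3N\beta^2+12N/k^2 .
\end{equation}

\emph{Step 3: the posterior of $\theta$.} Under $\PP$, given $G$ and $\mathcal T$, the vector $\theta$ is Gaussian with covariance $(I+W)^{-1}$. Call its mean $\hat\theta$. Using $x/(1+x)\le\log(1+x)$ for $x\ge0$,
\[
\E\|\hat\theta\|^2=r-\E\tr(I+W)^{-1}\le\E\log\det(I+W).
\]
The output $\hat x$ is a function of $\mathcal T$ and has norm at most one, so $\E\ip\theta{\hat x}^2\le1+\E\|\hat\theta\|^2$. The lemma follows from~\eqref{eq:logdet} and $k\ge r/3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct instances on the unit ball of $\R^r$. They extend to the ball in $\R^d$ by composition with the projection onto $\mathcal S$. Their subgradients then lie in $\mathcal S$, and projection onto the ball preserves $x_0+\mathcal S$, as required in~\cite{es}. General $L$ and $D_X$ follow by rescaling. Since
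\[
\mathcal E_T\le2\max\Bigl\{L\min\bigl\{\sqrt{r/T},\,r^2/T\bigr\},\ \sigma_\star\sqrt{r/T}\Bigr\},
\]
it suffices to treat the two entries of the maximum separately.

\paragraph{The first entry, for large $r$.}
Let $c_1=10^{-5}$ and let $r\ge r_0$, a sufficiently large absolute constant. Set
\[
N=\min\{T,\lfloor c_1r^3\rfloor\},\qquad\beta=\sqrt{c_1r/N}\le1,\qquad p=N/(8T).
\]
Draw $\theta$ and $G$ as in Lemma~\ref{lem:info}. A sample $\xi$ consists of independent $\chi\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathcal N(0,I_k)$. Define
\[
A=\beta\theta+\frac{G\zeta}{\sqrt k}\,\one\{\|\zeta\|\le2\sqrt k\},\qquad F(x;\xi)=\chi\max\Bigl\{0,\ \frac\beta2-\frac{\ip Ax}{\sqrt r}\Bigr\}.
\]
Let $\theta_\perp$ be the component of $\theta$ orthogonal to the range of $G$. Call $(\theta,G)$ \emph{good} if
\[
\|\theta\|\le2\sqrt r,\qquad\|G\|\le3\sqrt r,\qquad\|\theta_\perp\|\ge\sqrt r/2 .
\]
We have $\|\theta_\perp\|^2\sim\chi^2_{r-k}$ and $\E\|G\|\le\sqrt r+\sqrt k$~\cite{vershynin}. By Gaussian concentration, the pair is good with probability at least $7/8$.

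For a good pair, $F$ is nonnegative, convex and $8$-Lipschitz. Every component vanishes at $x_\star=\theta_\perp/\|\theta_\perp\|$, so $s=0$ is a tilt. Since $\E A=\beta\theta$ for the fixed pair, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\gap(x)\ge p\beta\bigl(\tfrac12-\ip\theta x/\sqrt r\bigr).
\end{equation}

A learner as in Lemma~\ref{lem:info} can simulate the algorithm as follows. It draws the variables $\chi$ itself and answers $(0,0)$ when $\chi=0$. When $\chi=1$, it measures a plane containing both query points and computes the two hinge values. If it runs out of measurements, it outputs $0$.

The simulation can be coupled to agree with the real run, except in two cases. First, more than $N$ calls may have $\chi=1$, which has probability at most $pT/N=1/8$. Second, one of the $N$ vectors $\zeta_t$ may have norm above $2\sqrt k$, which has probability at most $Ne^{-k/2}\le1/8$. In the simulation, Lemma~\ref{lem:info} and Markov's inequality give
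\[
\PP\bigl(\ip\theta{\hat x}>\sqrt r/4\bigr)\le\frac{16(1+111c_1r)}r\le\frac18 .
\]
So with probability at least $1/2$, the pair is good and the real output satisfies $\ip\theta{\hat x}\le\sqrt r/4$. By averaging and~\eqref{eq:jensen}, there is a fixed good pair for which, with probability at least $1/2$,
\[
\gap(\hat x)\ge\frac{p\beta}4=\frac{\sqrt{c_1rN}}{32T}\ge c\min\bigl\{\sqrt{r/T},\,r^2/T\bigr\}.
\]

\paragraph{The first entry, for $r<r_0$.}
Take $F(x;\xi)=\chi\max\{0,1-\nu x_1\}$, with an unknown sign $\nu$ and $\chi\sim\mathrm{Bernoulli}(1/(2T))$. All components vanish at $\nu e_1$, so again $s=0$ is a tilt. With probability at least $1/2$, every call has $\chi=0$, and on this event the law of the output does not depend on $\nu$. For one of the two signs, $\nu\hat x_1\le0$ therefore holds with probability at least $1/4$. In that case $\gap(\hat x)\ge1/(2T)\ge r^2/(2r_0^2T)$.

\paragraph{The second entry.}
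Assume $\sigma_\star>0$. Let $\omega$ have density $\phi$ proportional to $(1-\|\omega\|^2)^2$ on the unit ball. For $\nu\in\{\pm1\}^r$ and $\beta=\sqrt{r/(640T)}\le1$, define
\[
F(x;\omega)=\frac{\sigma_\star}2\ip{\beta\nu/\sqrt r+\omega}x .
\]
These components are $L$-Lipschitz. The minimizer is $x_\star=-\nu/\sqrt r$, and $s=\sigma_\star\omega/2$ is a tilt with $\E\|s\|^2\le\sigma_\star^2$.

The function $\sqrt\phi$ is Lipschitz, and integration in polar coordinates gives $\int\|\nabla\sqrt\phi\|^2=r(r+4)/2$. By rotational symmetry, for every $h\in\R^r$,
\begin{equation}\label{eq:hell}
\int\Bigl(\sqrt{\phi(\omega-h)}-\sqrt{\phi(\omega)}\Bigr)^2d\omega\le\int\ip{\nabla\sqrt\phi}h^2\le\frac{5r}2\|h\|^2 .
\end{equation}
The answer to call $t$ depends only on the projection of $\beta\nu/\sqrt r+\omega$ onto the span $E_t$ of the two query points. Let $\nu'$ be $\nu$ with coordinate $i$ flipped, and let $\pi,\pi'$ be the two conditional laws of this answer. Only the part of the shift that lies in $E_t$ affects the answer. So~\eqref{eq:hell} and data processing give
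\[
\KL\Bigl(\pi\,\Big\|\,\frac{\pi+\pi'}2\Bigr)\le\int\frac{(\pi-\pi')^2}{2(\pi+\pi')}\le\int\bigl(\sqrt\pi-\sqrt{\pi'}\bigr)^2\le10\beta^2\|\Pi_{E_t}e_i\|^2 .
\]
Let $\PP_\nu$ be the law of the transcript under $\nu$, and let $\bar\PP_{\nu,i}$ be its law when each answer is drawn from $(\pi+\pi')/2$. Since $\sum_i\|\Pi_{E_t}e_i\|^2\le2$, the chain rule shows that the average of $\KL(\PP_\nu\|\bar\PP_{\nu,i})$ over $\nu$ and $i$ is at most $20\beta^2T/r$. By Pinsker's inequality and the triangle inequality, the average total variation distance between $\PP_\nu$ and $\PP_{\nu'}$ is at most $2\sqrt{10\beta^2T/r}=1/4$.

For uniform $\nu$, the expected fraction of coordinates with $\nu_i\hat x_i\ge0$ is therefore at least $3/8$. Hence, for some $\nu$, this fraction is at least $1/8$ with probability at least $1/4$. On that event,
\[
\gap(\hat x)=\frac{\sigma_\star\beta}2\bigl(1-\ip{x_\star}{\hat x}\bigr)\ge\frac{\sigma_\star\beta}4\|\hat x-x_\star\|^2\ge\frac{\sigma_\star\beta}{32}\ge c\sigma_\star\sqrt{r/T}.
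\]
This completes the proof. \qed

\end{document}
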